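# A Square-Root Law for Objective Swings in Inference-Aware Prompt Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-aware prompt optimization (IAPO) chooses a prompt and a number of samples to maximize a user's weighted sum of objectives, net of cost. Cheaper compute never lowers that sum, but a single objective such as harmlessness can fall and recover many times. We ask how much of this movement a population of users can experience. Call the total variation of one objective across budgets its *swing*. Under the optimal policy, the mean squared swing over uniformly distributed weights is at most $G\ln N_{\max}+O(\ln\ln N_{\max})$, where $G$ is the utility gained from free compute. The bound holds for any number of prompts, and its leading constant is exact. For a single Best-of-N prompt, we determine the worst-case mean swing of every population up to universal constants. We also show that the average user sees $O(\varepsilon^{-2})$ drops of size $\varepsilon$, however large the budget becomes. Finally, dithering the user's weight caps every user's swing at $R$ for an average utility loss of $O(R^{-2})$. Both of these rates are optimal.

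## Introduction

A black-box language model can be steered through its prompt and through the number of completions drawn for each query. Mahmud et al. (2025) proposed IAPO to make the two choices together. A user supplies weights on several objectives and on cost, and the policy returns the prompt and inference scale with the best weighted return.

That analysis tracks only the weighted return. A user who moves to a more generous budget tier may also want to know whether the responses remain as harmless as before. They need not: the new prompt, or the winner among more samples, may give up much harmlessness for a slightly larger weighted gain in helpfulness. The next tier may reverse the trade. For one fixed user this can happen arbitrarily often, so no useful worst-case guarantee exists.

IAPO, however, serves many users from the same prompts and the same completion distributions. We show that this ties their experiences together. A reversal that affects a range of users must raise the utility of some of them, and utility is bounded.

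We first derive the sharp limit that this places on the optimal policy (Theorem 1). We then characterize the single-prompt case for every population, including finite grids of weights (Theorem 2), and bound the number of large drops independently of the budget (Theorem 3). Last, we give a deployment rule with the optimal trade-off between swing and return (Theorem 4). The upper bounds require only bounded scores and costs.

## Related Work

Declines under Best-of-N (BoN) have mostly been studied as reward hacking (Gao, Schulman, and Hilton 2023). Khalaf et al. (2025) analyze the case of a single turning point. The closest work is by Misra, Ananthakrishnan, and Jagadeesan (2026). They bound the number of turning points by the number of sign changes of an instance-dependent function, construct instances with arbitrarily many large turning points, and observe repeated turning points in experiments. These works fix the selection score. We average over one of its weights and obtain bounds that hold for every reward distribution, even when the prompt changes with the budget. Misra et al. also remove turning points by pooling proxy scores, with the true reward as the sole goal. Here all objectives count, and we prove that stability has a price.

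Random perturbation of a linear objective is a familiar source of stability (Spielman and Teng 2004; Kalai and Vempala 2005). Bubeck et al. (2020) show that, along nested convex sets, the *average maximizer* of a random linear objective has bounded total movement. Our dithering guarantee adapts their telescoping argument. Their result does not bound the *average movement of the maximizer*, because the movements of different users cancel. That second quantity is our subject, and it turns out to be unbounded.

Several other ingredients are borrowed. Reading comparative statics from the Hessian of a value function is classical (Samuelson 1947). Theorem 3 is modeled on the upcrossing inequality of Doob (1953), and Lemma 1 uses backwards analysis (Seidel 1993). Layers of geometrically rarer completions, used in Lemma 3, also appear in the construction of Misra et al.

## Objective Swings

In this section, we define the swing, show that it is unbounded for an individual user, and state the population bounds. All proofs are in the appendices.

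### Problem Formulation

Each completion has a monitored score $H\in[0,1]$, which we call harmlessness. Its other task objectives, with their weights held fixed, combine into a score $U\in[-1,1]$. Its cost lies in $[0,1]$. A context consists of a weight $t\in[0,1)$ on harmlessness and a weight $\lambda\in[0,1]$ on cost. We call $t$ the *user*, and a distribution $\nu$ of $t$ a *population*.

An arm $a=(p,N)$ consists of a prompt from a finite set and a scale $N\le N_{\max}$. Completions are i.i.d. given the query. The task reward under BoN is
$$F_a(t)=\mathbb E\max_{i\le N}\,(U_i+tH_i).$$
Under Majority Voting, or any other aggregator that ignores $t$, it is $\mathbb EU+t\,\mathbb EH$, with the scores taken from the aggregated output. In both cases $F_a$ is convex on $\mathbb R$, with slopes in $[0,1]$.

Let $C_a\in[0,N_{\max}]$ be the expected cost of $a$ minus that of the cheapest arm. The subtraction changes no decision. The optimal policy $\pi^\star$ attains
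$$V(t,\lambda)=\max_a\,\{F_a(t)-\lambda C_a\}.$$
We break ties between completions and between arms toward greater harmlessness. The expected harmlessness delivered to a user is then the right derivative in $t$ of $F_a$ or of $V$. Primes denote right derivatives.

**Budget paths.** We consider two ways in which the budget can grow. Each gives convex functions $V_0\le\dots\le V_n$.

- On an *optimal path*, $V_j=V(\cdot,\lambda_j)$ for any tiers $1\ge\lambda_0>\dots>\lambda_n\ge0$. The *gain* is $G=\max_{t\in[0,1]}\{V(t,0)-V(t,1)\}$.
- On a *scale path*, one BoN prompt is run at $N=1,\dots,N_{\max}$, so $V_j=F_{(p,j+1)}$. The gain is $G=\max_{t\in[0,1]}\{V_n(t)-V_0(t)\}$.

In both cases $V_n-V_0\le G\le3$ on $[0,1]$. With $h_j=V_j'$, the *swing* of user $t$ is
$$S(t)=\sum_{j=1}^n|h_j(t)-h_{j-1}(t)|.$$
The sum of all declines along the path is within $1/2$ of $S(t)/2$.

### Motivating Case Study

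Take $N_{\max}=1$ and $n\ge2$ deterministic prompts. Prompt $j\in\{1,\dots,n\}$ has $H_j=j\bmod2$, $U_j=j/n^2-H_j/2$, and cost $j(j+1)/(2n^2)$. Up to a term common to all prompts, its return is
$$\left(t-\tfrac12\right)H_j+\frac{j-\lambda j(j+1)/2}{n^2}.$$
At $\lambda=1/(j+\frac12)$, user $t=\frac12$ selects prompt $j$. This user alternates between fully harmless and fully harmful responses, and has swing $n-1$.

On the other hand, the maximizer of the second term always has a neighbor within $1/n^2$ of it in value. Every user with $|t-\frac12|>1/n^2$ therefore has swing zero. The question is whether a better-designed instance could give a large swing to many users at once.

### Swing of the Optimal Policy

**Theorem 1 (Square-Root Law).**

*(a) On every optimal path and for every $\theta>0$,*
$$\int_0^1S(t)^2\,dt\le(G+\theta)\ln\Big(1+\frac{N_{\max}}\theta\Big).$$
*In particular, the integral is at most $G\ln N_{\max}+O(\ln\ln N_{\max})$.*

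*(b) Fix $G_0\in(0,\frac12]$ and a continuous $\psi\ge0$ on $[0,1]$ with $\int_0^1\psi^2<1$. For all large $N_{\max}$, there is a BoN instance with unit-cost completions and gain at most $G_0$, and an optimal path on which*
$$S(t)\ge\psi(t)\sqrt{G_0\ln N_{\max}}\qquad\text{for every }t\in[0,1).$$

An adversarial instance thus has about $G\ln N_{\max}$ units of squared swing, and may distribute them among users as it likes. Adding prompts or tiers cannot exceed this allowance. By $L^2$ duality, the two parts give the exact answer for a population.

**Corollary 1 (Worst-Case Mean Swing).** *Fix $G_0\in(0,\frac12]$. If $\nu$ has a density $\varphi\in L^2$, the supremum of $\int S\,d\nu$ over optimal paths with gain at most $G_0$ is*
$$(1+o(1))\,\|\varphi\|_2\sqrt{G_0\ln N_{\max}}.$$
*For every other $\nu$, this supremum divided by $\sqrt{\ln N_{\max}}$ tends to infinity.*

### Swing of a Single Prompt

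Mahmud et al. draw their weights from a finite grid, which has no density. For scale paths we can treat every population. Let $J$ range over the dyadic intervals $[i2^{-k},(i+1)2^{-k})\subseteq[0,1)$, and define
$$\Phi_\nu(L)=\sup\Big\{\sum_Jb_J\,\nu(J):\ 0\le b_J\le\frac1{|J|},\ \ \sum_Jb_J\le L\Big\}.$$
For integer $L$, this amounts to listing each mass $\nu(J)$ exactly $1/|J|$ times and adding the $L$ largest entries.

**Theorem 2 (Every Population).** *There is a universal $c>0$ such that, for every $\nu$ and every $N_{\max}\ge2$,*
$$c\,\Phi_\nu(\ln N_{\max})\ \le\ \sup_{\text{scale paths}}\int S\,d\nu\ \le\ 72\,\Phi_\nu(\ln N_{\max}).$$
*The lower bound needs only one query.*

| Population | Worst-case mean swing, up to constants |
|---|---|
| One weight | $L$ |
| Uniform on $\{0,\frac1M,\dots,\frac{M-1}M\}$ | $\sqrt L+L/M$ |
| Uniform on a dyadic interval of length $\sigma$ | $\min\{L,\sqrt{L/\sigma}\}$ |
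| Uniform on $[0,1)$ | $\sqrt L$ |

*Table 1: Consequences of Theorem 2, with $L=\ln N_{\max}\ge1$.*

A grid of about $\sqrt{\ln N_{\max}}$ weights already behaves like a continuum. For a uniform population, one prompt can be as erratic as an entire library, up to a constant factor.

### Number of Large Drops

Let $D_\varepsilon(t)$ be the largest number of index pairs $i_1<j_1\le i_2<j_2\le\cdots$ with $h_i(t)-h_j(t)\ge\varepsilon$ in each pair. Define $D_{\alpha,\alpha'}(t)$ in the same way, requiring $h_i(t)\ge\alpha'$ and $h_j(t)\le\alpha$.

**Theorem 3 (Budget-Free Drop Count).** *On either kind of path, for $0\le\alpha<\alpha'\le1$ and $0<\varepsilon\le1$,*
$$\int_0^1D_{\alpha,\alpha'}(t)\,dt\le\frac G{\alpha'-\alpha},\qquad\int_0^1D_\varepsilon(t)\,dt\le\frac{4G}{\varepsilon^2}.$$
*For every $\varepsilon\le\frac14$, some scale path has $D_\varepsilon=\Omega(\varepsilon^{-2})$ on a set of users of measure $\frac12$.*

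**Remark.** Read $H$ as a true reward and $U+tH$ as its proxy. A curve with $T$ turning points that are $\varepsilon$-significant in the sense of Misra et al. has at least $T/2$ drops of size $\varepsilon$. Although $T$ can be arbitrarily large for a fixed proxy, its mean over uniform $t$ is at most $8G/\varepsilon^2$. This holds for every $U$ and every $N_{\max}$.

## Limiting Swings by Weight Dithering

In this section, we turn from population bounds to a guarantee for each user. The rule below needs the optimal policy, but no knowledge of the user's other budget tiers.

> **Algorithm 1: Weight Dithering**
>
> **Require:** context $(t,\lambda)$, number of bins $m$, a query
>
> 1. Find the bin $[i/m,(i+1)/m)$ that contains $t$.
> 2. Draw $t'$ uniformly from this bin.
> 3. Run the arm $\pi^\star(t',\lambda)$, ranking completions with weight $t'$.

The swing of a randomized policy is computed from its expected harmlessness at each tier. Its *loss* is $V(t,\lambda)$ minus its expected return under the user's true weights. The mean loss over contexts is the shortfall in the Average Contextual Return of Mahmud et al.

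**Theorem 4 (Price of Stability).**

*(a) Under Algorithm 1, every user has swing at most $2mG$. At every $\lambda$, the loss averaged over uniform $t$ is at most $1/(8m^2)$.*

*(b) For every $R\ge1$, there are an instance and tiers with the following property. Every randomized policy with $\int_0^1S\,dt\le R$ has loss $\Omega(R^{-2})$, averaged over uniform $t$ and a uniform tier. The policy may select among completions in any way.*

For $R\ge6$, the choice $m=\lfloor R/6\rfloor$ gives swing at most $R$ and loss $O(R^{-2})$. By part (b), this order cannot be improved even if only the mean swing is constrained.

## Conclusions and Future Work

One objective can behave arbitrarily for one user, but its swing across a population obeys a square-root law with an exact constant, and its large drops are few. Our results concern exact expected rewards, and the lower bounds use very large scales. We have not measured how close real models come to them. Two further questions are the swing of policies learned from a small training budget and the exact constant for a single prompt.

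## Appendix A: Upper Bounds

### Proof of Theorem 1(a)

The function $V$ is convex and Lipschitz on $\mathbb R^2$. Let $W$ be its convolution with a smooth probability kernel of radius $\zeta$. Then $W$ is smooth and convex, with $0\le W_t\le1$ and $-N_{\max}\le W_\lambda\le0$. Also, $W\to V$ uniformly as $\zeta\to0$.

Put $b=\theta/N_{\max}$. Convexity gives $W_{t\lambda}^2\le W_{tt}W_{\lambda\lambda}$. By Cauchy–Schwarz,
$$\Big(\sum_j|W_t(t,\lambda_j)-W_t(t,\lambda_{j-1})|\Big)^2\le\Big(\int_0^1|W_{t\lambda}|\,d\lambda\Big)^2\le\int_0^1\frac{W_{tt}}{\lambda+b}\,d\lambda\cdot\int_0^1(\lambda+b)W_{\lambda\lambda}\,d\lambda .$$
After integration by parts, the last factor equals
$$(1+b)W_\lambda(t,1)-bW_\lambda(t,0)+W(t,0)-W(t,1),$$
which is at most $\theta+G+o(1)$ uniformly in $t\in[0,1]$. Since $\int_0^1W_{tt}\,dt\le1$, the integral of the first factor over $t$ is at most $\ln(1+1/b)$.

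Derivatives of convergent convex functions converge wherever the limit is differentiable. Thus $W_t(t,\lambda_j)\to h_j(t)$ for all but countably many $t$, and Fatou's lemma gives the inequality. For the second statement, take $\theta=1/\ln N_{\max}$. ∎

### Proof of the Upper Bound in Theorem 2

Draw a query and $N_{\max}$ completions, and let $f_N(t)=\max_{i\le N}(U_i+tH_i)$. For a level $\alpha\in[0,1)$, define the threshold $\tau_N(\alpha)\in[0,1]$ by
$$\{t\in[0,1):f_N'(t)>\alpha\}=[\tau_N(\alpha),1).$$
For $N\ge2$, let $I_N(\alpha)$ be the left-closed, right-open interval between $\tau_{N-1}(\alpha)$ and $\tau_N(\alpha)$. Then
$$|f_N'(t)-f_{N-1}'(t)|=\int_0^1\mathbf 1\{t\in I_N(\alpha)\}\,d\alpha.$$
Since $F_{(p,N)}'=\mathbb Ef_N'$, it follows that
$$\int S\,d\nu\le\mathbb E\sum_{N=2}^{N_{\max}}\int_0^1\nu(I_N(\alpha))\,d\alpha.\tag{1}$$

**Lemma 1.** *(i) $\Pr[I_N(\alpha)\ne\emptyset]\le2/N$. (ii) For every $t\in[0,1)$,*
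$$\int_0^1\mathbf 1\{t\in I_N(\alpha)\}\,|t-\tau_N(\alpha)|\,d\alpha\le f_N(t)-f_{N-1}(t).$$

*Proof.* (i) Mark one completion selected at $\tau_N(\alpha)$ and one selected immediately to its left. Deleting an unmarked completion leaves $f_N$ unchanged near that point, so the threshold does not move. Hence at most two of the $N$ deletions move it. Exchangeability gives the claim.

(ii) Let $x=f_{N-1}'(t)$. If $f_N'(t)>x$, Fubini's theorem shows that the left side equals $\int_0^t(f_N'(s)-x)_+\,ds$. If $f_N'(t)<x$, it equals $\int_t^1(x-f_N'(s))_+\,ds$. If $f_N'(t)=x$, it is zero. Since $f_N'$ is monotone, in each case it has the form $f_N(t)-f_N(s)+x(s-t)$ for some $s$. The claim follows from
$$f_N(s)\ge f_{N-1}(s)\ge f_{N-1}(t)+x(s-t).\qquad∎$$

*Proof of the upper bound.* Say that an interval $I$ *charges* a dyadic interval $J$ if they meet and $|J|/2<|I|\le|J|$. Every nonempty $I_N(\alpha)$ charges at most two intervals, and these cover it. Set
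$$b_J=\mathbb E\sum_N\int_0^1\mathbf 1\{I_N(\alpha)\text{ charges }J\}\,d\alpha.$$
By (1), $\int S\,d\nu\le\sum_Jb_J\nu(J)$. By Lemma 1(i), $\sum_Jb_J\le4\ln N_{\max}$.

Let $J^+\subseteq[0,1)$ be the union of $J$ and its dyadic neighbors of the same length. Integrate Lemma 1(ii) over $t\in J^+$, sum over $N$, and take expectations. An interval $I$ that charges $J$ lies in $J^+$ and contributes $|I|^2/2\ge|J|^2/8$ on the left. The right side telescopes to at most $3|J|G\le9|J|$. Hence $b_J\le72/|J|$, and $(b_J/72)_J$ is feasible in the definition of $\Phi_\nu(\ln N_{\max})$. ∎

**Entries of Table 1.** Always $\Phi_\nu(L)\le L$. An atom of mass $w$ gives $\Phi_\nu(L)\ge wL$, by using the intervals that contain it. Using all intervals of one suitable length gives $\Phi_\nu(L)\ge\sqrt L/2$.

If $\nu(J)\le|J|/\sigma+w$ for all $J$, then intervals of length at least $\ell$ contribute at most $2/\ell$, and shorter ones contribute at most $L(\ell/\sigma+w)$. Taking $\ell=\sqrt{\sigma/L}$ gives the remaining upper bounds. For the lower bound in the third row, use the interval itself if $L\le1/\sigma$. Otherwise use all its dyadic subintervals of one length in $[\sqrt{\sigma/L},2\sqrt{\sigma/L})$.

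### Proof of the Upper Bounds in Theorem 3

Let $V_j^*(x)=\max_{s\in[0,1]}\{sx-V_j(s)\}$. These functions are nonincreasing in $j$, and $V_0^*-V_n^*\le G$. Put
$$\tau_j=\frac{V_j^*(\alpha')-V_j^*(\alpha)}{\alpha'-\alpha}.$$
If $h_j(t)\ge\alpha'$, the maximum defining $V_j^*(\alpha')$ is attained at some $s\le t$. Then $V_j^*(\alpha')\le V_j^*(\alpha)+s(\alpha'-\alpha)$, so $\tau_j\le t$. Symmetrically, $h_j(t)\le\alpha$ implies $\tau_j\ge t$.

For $t\notin\{\tau_0,\dots,\tau_n\}$, each pair counted by $D_{\alpha,\alpha'}(t)$ therefore contains a step with $\tau_{j-1}<t<\tau_j$. Hence
$$\int_0^1D_{\alpha,\alpha'}\,dt\le\sum_j(\tau_j-\tau_{j-1})_+\le\sum_j\frac{V_{j-1}^*(\alpha)-V_j^*(\alpha)}{\alpha'-\alpha}\le\frac G{\alpha'-\alpha}.$$
A drop of size at least $\varepsilon$ crosses $[\alpha,\alpha+\varepsilon/2]$ for a set of $\alpha$ of measure at least $\varepsilon/2$. Thus
$$\frac\varepsilon2D_\varepsilon(t)\le\int_0^{1-\varepsilon/2}D_{\alpha,\alpha+\varepsilon/2}(t)\,d\alpha.$$
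Integrating over $t$ proves the second bound. ∎

### Proof of Theorem 4(a)

In bin $i$, the expected harmlessness is $m\,[V(\frac{i+1}m,\lambda)-V(\frac im,\lambda)]$. Each of the two values is monotone in $\lambda$ and changes by at most $G$. The swing is therefore at most $2mG$.

Fix $\lambda$ and write $h=V(\cdot,\lambda)'$. A user $t$ who is served as $t'$ receives $V(t',\lambda)+(t-t')h(t')$. Let $t$ and $t'$ be independent and uniform in bin $i$, whose midpoint is $\bar t$. The mean loss is then $\mathbb E[(t'-\bar t)h(t')]$. Subtracting a constant from $h$ does not change this expectation, and $\mathbb E|t'-\bar t|=1/(4m)$. So it is at most $\omega_i/(8m)$, where $\omega_i$ is the oscillation of $h$ on the bin. Since $h$ is monotone, $\sum_i\omega_i\le1$. Averaging over the $m$ bins gives $1/(8m^2)$. ∎

## Appendix B: Lower Bounds

All lower bounds use one sequence of convex functions. We realize it first with a library of prompts and then with a single prompt.

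**Zigzags.** Let $\gamma\in(0,1]$. Take consecutive *blocks* $[s_{k-1},s_k)$, $k=1,\dots,r$, that cover $[0,1)$ and each meet it. Suppose their lengths $\beta_k$ satisfy
$$\gamma\sum_k1/\beta_k\le1.\tag{2}$$
Set $x_0=0$ and $x_k=x_{k-1}+\gamma/\beta_k$. Define continuous functions $P_0,P_1$ on $B=[s_0,s_r]$ that vanish at $s_0$, as follows. On block $k$, the slope of $P_0$ is whichever of $x_{k-1},x_k$ has even index, and the slope of $P_1$ is the other. Put $P_{j+2}=P_j+\gamma$.

Each $P_j$ is convex with slopes in $[0,1]$, so it is the maximum of its affine *pieces* $u+tx$. We use three properties.

**(Z1)** On $B$, $0\le P_{j+1}-P_j\le\gamma$. On block $k$, $P_{j+1}'-P_j'=\pm\gamma/\beta_k$, with the sign alternating in $j$. Indeed, $P_1-P_0$ runs linearly from $0$ to $\gamma$ and back on successive blocks.

**(Z2)** $P_j$ has at most $3/\gamma$ pieces, and their intercepts lie in $[-1,j\gamma]$. Indeed, all but two blocks have length at most one, so (2) gives $r\le2+1/\gamma$. Each piece is active at some $t\in[0,1)$, where $P_j(t)\ge0$, so $u\ge-1$. Also $u\le P_j(0)\le j\gamma$.

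**(Z3)** For $t\in B$ and an integer $d\ge1$, at most $2d+1$ pieces of $P_j$ exceed $P_j(t)-d\gamma$ at $t$. To see this, fix a piece active at $t$. The deficit of any other piece is the sum, over the kinks $s_k$ between the two pieces, of $\gamma(1/\beta_k+1/\beta_{k+1})|s_k-t|$. Each such kink except the nearest has a whole adjacent block between itself and $t$, so it contributes at least $\gamma$.

**Lemma 2 (Realization by a Library).** *Fix $G_0,\delta\in(0,\frac12]$ and let $L=\ln N_{\max}$ be sufficiently large. Put*
$$g=\frac{(1-\delta)G_0}L,\qquad\gamma=\delta^2e^{-2\delta}g,\qquad n=\Big\lfloor\frac{L-2\ln L}\delta\Big\rfloor.$$
*For every zigzag with this $\gamma$, there are a BoN instance and tiers $\lambda_0>\dots>\lambda_n$ such that each $V(\cdot,\lambda_j)-P_j$ is constant on $B$. Completions have unit cost, each prompt has deterministic $H$, and the gain is at most $G_0$.*

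*Proof.* Let $Y>1$ solve $G_0Ye^{-Y}=g$, so that $Y\sim\ln L$. Set
$$z=G_0e^{-Y}=g/Y,\qquad\kappa_j=e^{-\delta j}/L,\qquad\lambda_j=z\kappa_j.$$
Let $\tilde P_i=P_i-i\gamma/2$. This equals $P_0$ or $P_1-\gamma/2$, so $|\tilde P_i-\tilde P_j|\le\gamma/2$ on $B$.

For each $0\le i\le n$ and each piece $u+tx$ of $\tilde P_i$, create a prompt of *level* $i$. Its completions have $H=x$. They have $U=u+i\delta g$ with probability $1-e^{-\kappa_i}$, and $U=u+i\delta g-G_0$ otherwise. All values of $U$ lie in an interval of length $1+\gamma+(2-\delta)G_0\le2$, so a common shift places them in $[-1,1]$. The gain is at most $G_0$, because $(p,1)$ has normalized cost zero and task reward within $G_0$ of every $(p,N)$.

At tier $j$, put $v=\delta(i-j)$ and $y=\kappa_iN$. Up to a constant common to all arms, such a prompt at scale $N$ returns
$$u+tx+gv-\big[G_0e^{-y}+ze^vy\big].$$
The minimum of the bracket over real $y\ge0$ is the nondecreasing function
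$$\mu(v)=\begin{cases}ze^v(1+Y-v),&v\le Y,\\G_0,&v\ge Y.\end{cases}$$
For $i=j$, the scale $N=\lceil Y/\kappa_j\rceil$ comes within $\lambda_j\le g/L$ of $\mu(0)$. It is admissible because $N\le YN_{\max}/L+1\le N_{\max}$.

Let $\Delta(v)=\mu(v)-\mu(0)-gv$. Then $\Delta(0)=\Delta'(0)=0$, and $\Delta''(v)=ze^v(Y-1-v)$ for $v<Y$. For $i\ne j$ there are three cases.

- If $v\le Y-1$, convexity and $|v|\ge\delta$ give $\Delta(v)\ge\frac{\delta^2}2ze^{-\delta}(Y-1-\delta)=(e^\delta-o(1))\,\gamma/2$.
- If $Y-1\le v\le Y$, then $\Delta(v)\ge2G_0/e-\mu(0)-gY=2G_0/e-o(1)$.
- If $Y\le v\le\delta n$, then $\Delta(v)\ge G_0-\mu(0)-gL=\delta G_0-o(1)$.

In each case $\Delta(v)>\gamma/2+g/L$ for large $L$. Thus level $j$ beats every other level at tier $j$, for all $t\in B$. The prompts of level $j$ share the same bracket, so their best return is $\tilde P_j(t)$ plus a constant. ∎

**Lemma 3 (Realization by One Prompt).** *For every zigzag and every $n\le1/\gamma$, there are a single-query BoN prompt $p$ and scales $N_1<\dots<N_n\le66\gamma^{-2}10^{4n}$ with the following property. If $[t-\eta,t+\eta]$ lies in $[-1,2]$ and in the closure of one block, then for $1\le j\le n$,*
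$$|F_{(p,N_j)}'(t)-P_j'(t)|\le\frac\gamma{50\eta}.$$

*Proof.* Let $q=10^{-4}$, $w_0=\gamma/6$, and $w_i=q^i\gamma^2/6$ for $i\ge1$. For $0\le i\le n$, each piece $u+tx$ of $P_i$ becomes a completion with $(H,U)=(x,u)$ and probability $w_i$. By (Z2), the scores are admissible and the total probability is at most one. Give the remaining probability to $(H,U)=(0,-1)$. Set $N_j=\lceil10/w_j\rceil$, so that $10\le N_jw_j\le11$.

Fix $j\ge1$ and $t\in B\cap[-1,2]$. Let $f$ be the best score at $t$ among $N_j$ samples. Let $E_i$ be the event that a designated piece of $P_i$ active at $t$ is not sampled. All scores lie in $[-2,3]$. Considering the largest $i\le j$ whose designated piece is sampled, (Z1) gives
$$P_j(t)-f\le\gamma\sum_{i=1}^j\mathbf 1_{E_i}+5\cdot\mathbf 1_{E_0}.$$
Here $\Pr[E_i]\le\exp(-10q^{i-j})$ for $i\ge1$, and $\Pr[E_0]\le e^{-10/\gamma}\le e^{-10}\gamma$. Hence $\mathbb Ef\ge P_j(t)-\gamma/100$.

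Conversely, only pieces of $P_{j+d}$ with $d\ge1$ can exceed $P_j(t)$. By (Z1) and (Z3), at most $2d+1$ of them do so, each by at most $d\gamma$. Each is sampled with probability at most $11q^d$. Therefore
$$\mathbb Ef-P_j(t)\le11\gamma\sum_{d\ge1}d(2d+1)q^d\le\gamma/100.$$

We have shown that $|F_{(p,N_j)}-P_j|\le\gamma/100$ on $B\cap[-1,2]$. By convexity, $F_{(p,N_j)}'(t)$ lies between its difference quotients over $[t-\eta,t]$ and $[t,t+\eta]$. Both are within $\gamma/(50\eta)$ of $P_j'(t)$. ∎

### Proof of Theorem 1(b) and Corollary 1

Choose $\xi>0$ such that $\chi=\psi+\xi$ has $\int_0^1\chi^2<1$. Take $\gamma$ and $n$ from Lemma 2. Starting at $s_0=0$, use blocks of length $\beta_k=\sqrt\gamma/\chi(s_{k-1})$ until $[0,1)$ is covered. As $L\to\infty$,
$$\gamma\sum_k1/\beta_k=\sum_k\chi(s_{k-1})^2\beta_k\to\int_0^1\chi^2,$$
so (2) holds for large $L$. By Lemma 2 and (Z1), every $t$ in block $k$ has
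$$S(t)=n\sqrt\gamma\,\chi(s_{k-1})=(1-o(1))\,e^{-\delta}\sqrt{1-\delta}\;\chi(t)\sqrt{G_0L},$$
uniformly in $t$. For a small enough fixed $\delta$, this exceeds $\psi(t)\sqrt{G_0L}$.

In Corollary 1, the upper bound follows from Theorem 1(a) and Cauchy–Schwarz. For the lower bound, take the supremum of $\int\psi\,d\nu$ over admissible $\psi$. It equals $\|\varphi\|_2$ when $\nu$ has a density $\varphi\in L^2$. Otherwise it is infinite, by the Riesz representation theorem. ∎

### Proof of the Lower Bound in Theorem 2

Write $L=\ln N_{\max}$ and $\Phi=\Phi_\nu(L)$. The prompt with $U=H\sim\mathrm{Bernoulli}(\frac12)$ has $S\ge\frac14$, and $\Phi\le L$. We may therefore assume that $L$ exceeds any universal constant.

**Choosing intervals.** Let $\ell$ be the dyadic length in $[1/L,2/L)$. Given a feasible $(b_J)$, move the weight of each shorter interval to its ancestor of length $\ell$, and then halve all weights. The result is feasible and keeps at least half the value.

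The program restricted to lengths at least $\ell$ is a finite fractional knapsack problem. It has an optimum with at most one partly used interval, whose capacity is at most $1/\ell\le L$. Rounding that interval up gives a finite family $\mathcal J$ with
$$\sum_{J\in\mathcal J}\frac1{|J|}\le2L,\qquad\sum_{J\in\mathcal J}\frac{\nu(J)}{|J|}\ge\frac\Phi2.$$

**Choosing blocks.** Define $\rho(t)=\min_{J\in\mathcal J}\{|J|+\operatorname{dist}(t,J)\}$ on $\mathbb R$. This function is 1-Lipschitz, bounded away from zero, and at most one on $[0,1)$. Summing a geometric series gives $\sum_{J\in\mathcal J,\,J\ni t}1/|J|\le2/\rho(t)$. Thus
$$\int\frac{d\nu}\rho\ge\frac\Phi4,\qquad\int_{\mathbb R}\frac{dt}{\rho^2}\le\sum_{J\in\mathcal J}\frac3{|J|}\le6L.$$

The map $t\mapsto t+\rho(t)/2$ is an increasing bijection of $\mathbb R$. Its two-sided orbit of $0$ divides $\mathbb R$ into cells $A_i=[t_i,t_{i+1})$ of lengths $\eta_i=\rho(t_i)/2$. On the closure of $A_i$ we have $\eta_i\le\rho\le3\eta_i$. Consequently,
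$$\frac12\le\frac{\eta_{i+1}}{\eta_i}\le\frac32,\qquad\sum_i\frac1{\eta_i}\le54L,\qquad\sum_i\frac{\nu(A_i)}{\eta_i}\ge\frac\Phi4.$$
One residue class of $i$ modulo 3 contributes at least $\Phi/12$ to the last sum. Merge each cell of this class with its two neighbors to form a block, and keep the blocks that meet $[0,1)$. The block around $A_i$ has length between $\eta_i$ and $4.5\eta_i$. Its closure contains $[t-\eta_i/2,t+\eta_i/2]$ for every $t\in A_i$.

**Bounding the swing.** Condition (2) holds with $\gamma=1/(54L)$. Apply Lemma 3 with $n=\lfloor L/20\rfloor$, for which $N_n\le N_{\max}$ when $L$ is large. Let $t\in[0,1)$ lie in a chosen cell $A_i$, so that $\eta_i\le\rho(t)\le1$. From $N_j$ to $N_{j+1}$, this user's harmlessness changes by at least
$$\frac\gamma{4.5\eta_i}-\frac{2\gamma}{25\eta_i}\ge\frac\gamma{8\eta_i}.$$
Hence $\int S\,d\nu\ge(n-1)\gamma\Phi/96\ge c\,\Phi$. ∎

### Proof of the Lower Bound in Theorem 3

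Divide $[0,1)$ into $r=\lfloor1/(2\varepsilon)\rfloor\ge2$ equal blocks. Apply Lemma 3 with $\gamma=r^{-2}$, $n=r^2$, and $\eta=1/(4r)$. For a user in the middle half of a block, the changes between successive scales $N_j$ alternate in sign. Each has size at least $0.84/r\ge\varepsilon$. Thus $D_\varepsilon\ge\lfloor(r^2-1)/2\rfloor$ on a set of measure $\frac12$. ∎

### Proof of Theorem 4(b)

Apply Lemma 2 with $G_0=\delta=\frac12$, dividing $[0,1)$ into $r=\lfloor\gamma^{-1/2}\rfloor$ equal blocks. Then $\gamma=\Theta(1/L)$, and the optimal policy gives every user the swing $S^\star=n\gamma r=\Theta(\sqrt L)$. Choose $L=\Theta(R^2)$ large enough that $S^\star\ge4R$.

Each prompt has deterministic $H$. A selection rule other than BoN can therefore only lower the return, without changing harmlessness. Under BoN, the return of an arm with $H=x$ is affine in $t$ with slope $x$, and it lies below $V(\cdot,\lambda_j)$.

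Let $t$ be in the middle half of a block. Since $V(\cdot,\lambda_j)$ is affine on that block, comparing the two functions at $t\pm1/(4r)$ shows that the arm loses at least $|x-h_j(t)|/(4r)$ at $t$. Let $h_j^\pi$ and $S^\pi$ be the expected harmlessness and the swing of a policy $\pi$. By Jensen's inequality and the triangle inequality, its loss at $t$, summed over tiers, is at least
$$\frac1{4r}\sum_{j=0}^n|h_j^\pi(t)-h_j(t)|\ge\frac{S^\star-S^\pi(t)}{8r}.$$
These users have measure $\frac12$, and the loss is nonnegative elsewhere. The mean loss over users and tiers is therefore at least
$$\frac{S^\star/2-R}{8r(n+1)}\ge\frac{n\gamma}{32(n+1)}\ge\frac\gamma{64}=\Omega(R^{-2}).\qquad∎$$
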